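# MULTI-BLOCK NONCONVEX RECOVERY WITHOUT SPURIOUS CRITICAL POINTS: A SHARP THRESHOLD AND LINEAR CONVERGENCE OF INERTIAL BREGMAN ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, the recovery of $l$ blocks, each lying in an arbitrary closed set, from joint linear measurements is studied. Let $\kappa$ be the ratio of the upper and lower restricted isometry bounds. If $\kappa<2$, the data are exact and the weight of the data term exceeds an explicit bound, then an explicit block-separable nonconvex model has exactly one critical point, namely the true signal. Under explicit parameter conditions, the sequential complete inertial Bregman ADMM (SCIB-ADMM) converges to it linearly from every starting point and is stable under noise. The constant 2 cannot be increased for general sets. Above it, there is a set for which every real-valued, lower semicontinuous, bounded below penalty that is independent of the measurements traps descent paths on some instance, for all large weights. Methods that access the set only through projections or proximal steps then need exponentially many steps in the worst case. For $l$ sparse blocks of suitable length, every convex penalty already fails on an instance with $\kappa=1+O(l^{-1/2})$. A robust PCA model with exactly one critical point is obtained under standard incoherence and sparsity conditions.

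**Keywords** Multi-block nonconvex problems, alternating direction method of multipliers, spurious critical points, restricted isometry, exact recovery.

**MSC(2010)** 90C26, 65K05, 94A12.

## 1. Introduction

In this paper, the following recovery problem is considered. Unknown blocks $u_i^*$ belong to given nonempty closed sets $\Sigma_i\subseteq\mathbb R^{p_i}$, such as sets of sparse vectors or of low-rank matrices, and one observes $r=\sum_{i=1}^lP_iu_i^*+e$, where $e$ is noise. The associated multi-block model is

$$\min\ \sum_{i=1}^l f_i(u_i)+\frac\omega2\|v\|^2\quad\text{s.t.}\quad \sum_{i=1}^lP_iu_i-v=r,\tag{1.1}$$

where $\omega>0$ and the $f_i$ are penalties. Denote $u=(u_1,\dots,u_l)\in\mathbb R^p$, $P=(P_1,\dots,P_l)$, $\Sigma=\Sigma_1\times\dots\times\Sigma_l$ and $f(u)=\sum_if_i(u_i)$. The reduced objective and the augmented Lagrangian function are

$$F_\omega(u)=f(u)+\frac\omega2\|Pu-r\|^2,\tag{1.2}$$

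$$\mathcal L_\beta(u,v,w)=f(u)+\frac\omega2\|v\|^2-\langle w,Pu-v-r\rangle+\frac\beta2\|Pu-v-r\|^2.$$

The quality of the measurements is described by constants $0<\mu\le L$ with

$$\mu\|a-a'\|^2\le\|P(a-a')\|^2\le L\|a-a'\|^2,\qquad\forall\,a,a'\in\Sigma.\tag{1.3}$$

The smallest possible ratio $L/\mu$ is denoted by $\kappa=\kappa(P,\Sigma)$. After rescaling $P$, it corresponds to the restricted isometry constant $(\kappa-1)/(\kappa+1)$.

The ADMM is widely used for nonconvex models of this form [15, 24, 25]. Xia, Zhang and Li [26] combined inertial steps, Bregman distances and two multiplier updates in the SCIB-ADMM. They proved that bounded runs converge to a critical point under the Kurdyka-Łojasiewicz (KL) property, and tested the method on SCAD regression and nonconvex robust PCA. Recently, Lin et al. [16] obtained stationarity results without a smooth block. These theorems do not say which critical point is reached. In a recovery problem, however, the purpose of the nonconvex penalty is to find $u^*$, preferably in cases where convex penalties cannot.

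For particular structures, spurious solutions have been studied in detail. Loh and Wainwright [17] bounded the error of all stationary points for SCAD-type penalties with an additional norm constraint. Carlsson et al. [7, 8, 9] developed quadratic envelopes and gave conditions under which a sparse or low-rank stationary point is unique and globally optimal. Theirs is the closest earlier work, and the penalty used below is the quadratic envelope of an indicator function. For factorized low-rank models, spurious local minimizers are excluded in [12, 27], but saddle points remain. For robust PCA, the condition in [12] involves the condition number of the low-rank part, and the recent results [6, 13] concern rank one or local optimality.

On the algorithmic side, projected gradient steps recover sparse vectors when $\kappa<2$ [11], by an argument that applies to any closed set; see also [4]. This is a statement about one iteration, and the constrained problem behind it may have many local minimizers. Sharp restricted isometry constants are known for specific models [5, 10, 27], and optimal penalties have been studied within the convex class [22, 23]. To the best of the author's knowledge, no threshold over all nonconvex penalties was known. The contributions of this paper are as follows.

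Firstly, for arbitrary closed sets and any $l$, explicit penalties depending only on the $\Sigma_i$ give (1.1) exactly one critical point whenever $L<2\mu$, $\omega>1/(2\mu)$ and $e=0$ (Theorem 3.1). Under Assumption 3.2 on its parameters, the SCIB-ADMM converges linearly to that point from every start. Neither boundedness of the run nor the KL property is assumed (Theorem 3.2).

Secondly, the constant 2 is optimal for general sets in two senses. Above it, no real-valued, lower semicontinuous, bounded below penalty chosen independently of $P$ and $r$ avoids traps for large $\omega$ (Theorem 3.3). Also, no algorithm that accesses the set through projections or the proximal subproblems used here succeeds in subexponentially many steps (Theorem 3.4).

Thirdly, the benefit of nonconvexity is shown to depend on the number of blocks. For $l$ sparse blocks, no convex penalty has a uniform guarantee beyond $\kappa=1+O(l^{-1/2})$ (Theorem 4.1). For one sparse or low-rank block, no penalty of the above class improves the uniform restricted isometry constant of the $\ell_1$ or nuclear norm without creating traps (Theorem 4.2). This includes the SCAD and Schatten-$1/2$ penalties. For incoherent robust PCA, a model with one critical point is given, with no restriction on the singular values (Theorem 4.3).

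The paper is organized as follows. Section 2 collects definitions and tools. Section 3 analyzes the cases $\kappa<2$ and $\kappa>2$. Section 4 contains the applications, and Section 5 concludes.

## 2. Preliminaries

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, except that $\|P\|$ and $\|P_i\|$ are operator norms. The indicator vector of an index set $T$ is $\mathbf 1_T$, and $\mathbf 1$ is the vector of ones. For a sequence, $\triangle x^k=x^k-x^{k-1}$.

A proper lower semicontinuous function $f$ is *$1$-weakly convex* if $f+\frac12\|\cdot\|^2$ is convex. Its Fréchet and limiting subdifferentials then coincide [21], and

$$f(u')\ge f(u)+\langle\xi,u'-u\rangle-\tfrac12\|u'-u\|^2,\qquad\forall\,u',\ \forall\,\xi\in\partial f(u).\tag{2.1}$$

A triple $(u,v,w)$ is a critical point of $\mathcal L_\beta$ exactly when $0\in\partial F_\omega(u)$, $v=Pu-r$ and $w=-\omega v$.

**Definition 2.1.** The *variance penalty* of a nonempty closed set $S$ is

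$$f_S(x)=\tfrac12\inf\big\{\mathbb E\|a-x\|^2:\ a\text{ is a finitely supported random vector in }S,\ \mathbb Ea=x\big\}.$$

Thus $\Phi_S=f_S+\frac12\|\cdot\|^2$ is the convex hull of the function that equals $\frac12\|\cdot\|^2$ on $S$ and $+\infty$ elsewhere. In the terminology of [7], $f_S$ is a quadratic envelope. The conjugate of $\Phi_S$ is

$$\Phi_S^*(y)=\tfrac12\|y\|^2-\tfrac12d(y,S)^2.\tag{2.2}$$

**Lemma 2.1.** [21, Corollary 3.47] *The convex hull of a proper lower semicontinuous function with superlinear growth is proper and lower semicontinuous, and the infimum defining it is attained on its domain.*

Consequently, $f_S$ is nonnegative and $1$-weakly convex, and it vanishes exactly on $S$. Its domain is $\operatorname{conv}S$. In particular, it is real-valued when $S$ is a union of subspaces spanning the whole space.

**Lemma 2.2.** [2, Lemma 2.2] *If $\zeta$ is uniform on the unit sphere of $\mathbb R^n$, $y\in\mathbb R^n$ and $0\le t<1$, then $\mathbb P(\langle y,\zeta\rangle>t\|y\|)\le e^{-nt^2/2}$.*

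The next definition describes failure for an arbitrary penalty, separable or not.

**Definition 2.2.** Let $f:\mathbb R^p\to\mathbb R$ and $r=Pu^*$. A point $u^\circ\ne u^*$ with $Pu^\circ=r$ is a *trap* if there is $\varepsilon>0$ with the following property. For all sufficiently large $\omega$, no continuous path that starts at $u^\circ$ and strictly decreases $F_\omega$ comes within distance $\varepsilon$ of $u^*$.

If $f$ is convex and $u^*$ is its unique minimizer on $\{Pu=r\}$, then there is no trap, since the segment to $u^*$ is such a path. Hence the bias of a penalty at finite $\omega$ is not counted as a failure.

## 3. Convergence analysis

In this section, the method is recalled and the two sides of the threshold are treated.

### 3.1. SCIB-ADMM description

Let $\triangle_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. From arbitrary $u^{-1},u^0,v^{-1},v^0,w^0$, the method of [26] applied to (1.1) computes, with $i=1,\dots,l$ in this order,

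$$\begin{cases}\bar u_i^k=u_i^k+\sigma_i\triangle u_i^k,\\ u_i^{k+1}=\arg\min_{u_i}\{\mathcal L_\beta(u_1^{k+1},\dots,u_{i-1}^{k+1},u_i,u_{i+1}^k,\dots,u_l^k,v^k,w^k)+\triangle_{\phi_i}(u_i,\bar u_i^k)\},\\ w^{k+\frac12}=w^k-\tau\beta(Pu^{k+1}-v^k-r),\\ v^{k+1}=\arg\min_v\{\mathcal L_\beta(u^{k+1},v,w^{k+\frac12})+\triangle_\varphi(v,v^k)-\rho\langle v,\triangle v^k\rangle\},\\ w^{k+1}=w^{k+\frac12}-\eta\beta(Pu^{k+1}-v^{k+1}-r).\end{cases}\tag{3.1}$$

The first assumption concerns the model. It is verified for the variance penalties in Lemma 3.1, and for robust PCA in Section 4.3.

**Assumption 3.1.** *The $f_i$ are nonnegative and $1$-weakly convex, $f(u^*)=0$, and for some $0<\mu\le L<2\mu$,*

$$\|P(u-u^*)\|^2\ge\mu\|u-u^*\|^2-2(L-\mu)f(u),\qquad\forall\,u\in\operatorname{dom}f.\tag{3.2}$$

The second assumption concerns the parameters.

**Assumption 3.2.** *(i) Each $\phi_i$ is $\ell_i$-strongly convex with $L_{\phi_i}$-Lipschitz gradient, $\varphi$ is convex with $L_\varphi$-Lipschitz gradient, and $\sigma_i\ge0$;*

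*(ii) $0<\tau+\eta<2$ and $(1-\gamma)\beta>2c_0$, where $\gamma=|1-\tau-\eta|$ and $c_0=\omega+2L_\varphi+2|\rho|$;*

*(iii) $\ell_i-\sigma_iL_{\phi_i}>1+K\|P\|^2$ for all $i$, where*

$$K=c_0+(|\eta|\beta+c_0)K',\qquad K'=\frac{|\tau|\beta+c_0}{(1-\gamma)\beta-2c_0}.$$

**Remark 3.1.** Under these assumptions every subproblem in (3.1) is strongly convex. Any $\sigma_i\in[0,1)$, any $\rho$ and any $\tau,\eta$ with $0<\tau+\eta<2$ are allowed. Indeed, choose $\beta$ by (ii), and then take $\phi_i(x)=\frac t2\|x\|^2-\frac\beta2\|P_ix\|^2$ with $t$ large. The $u_i$-subproblem is then one proximal step for $f_i/t$.

### 3.2. Convergence analysis when $\kappa<2$

The following lemma is the key step. Averaging restricted isometry inequalities over a convex decomposition is a device from convex recovery [5, 22]. Here the loss caused by averaging is a multiple of the penalty itself.

**Lemma 3.1.** *Let $f_i=f_{\Sigma_i}$, $u^*\in\Sigma$, and let (1.3) hold. Then (3.2) holds. In particular, Assumption 3.1 holds whenever $L<2\mu$.*

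**Proof.** Let $u\in\operatorname{dom}f$. By Lemma 2.1, choose independent random vectors $a_i\in\Sigma_i$ attaining $f_i(u_i)$. Then $a=(a_1,\dots,a_l)\in\Sigma$, $\mathbb Ea=u$ and $\mathbb E\|a-u\|^2=2f(u)$. With an independent copy $a'$ of $a$, the upper bound in (1.3) gives

$$\mathbb E\|P(a-u)\|^2=\tfrac12\mathbb E\|P(a-a')\|^2\le\tfrac L2\mathbb E\|a-a'\|^2=2Lf(u).$$

The lower bound gives

$$\|P(u-u^*)\|^2+\mathbb E\|P(a-u)\|^2=\mathbb E\|P(a-u^*)\|^2\ge\mu\big(\|u-u^*\|^2+2f(u)\big).$$

Subtracting yields (3.2). □

**Theorem 3.1.** *Let Assumption 3.1 hold and $\omega>1/(2\mu)$. There is $c>0$, depending only on $\mu,L,\omega$, such that*

$$c\big(f(u)+\|u-u^*\|^2+\|P(u-u^*)\|^2\big)^{1/2}\le\|\xi\|+\omega\|e\|\tag{3.3}$$

*for all $u$ and all $\xi\in\partial F_\omega(u)$. If $e=0$, then $(u^*,0,0)$ is the only critical point of $\mathcal L_\beta$, and $F_\omega$ strictly decreases along the segment from any $u\in\operatorname{dom}f\setminus\{u^*\}$ to $u^*$.*

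**Proof.** Write $h=u-u^*$ and $D^2=f(u)+\|h\|^2+\|Ph\|^2$. Since $L<2\mu$, there is $t$ with $1/(2\mu)<t<\omega$ and $2t(L-\mu)<1$. Applying (3.2) to $t\|Ph\|^2$, one has

$$\begin{aligned}f(u)-\tfrac12\|h\|^2+\omega\|Ph\|^2&\ge\big(1-2t(L-\mu)\big)f(u)+\big(t\mu-\tfrac12\big)\|h\|^2+(\omega-t)\|Ph\|^2\\&\ge cD^2,\end{aligned}\tag{3.4}$$

where $c>0$ is the smallest of the three coefficients.

If $\xi\in\partial F_\omega(u)$, then $\xi-\omega P^{\mathrm T}(Ph-e)\in\partial f(u)$. Taking $u'=u^*$ in (2.1) gives

$$\langle\xi,h\rangle\ge f(u)-\tfrac12\|h\|^2+\omega\|Ph\|^2-\omega\langle e,Ph\rangle.$$

Hence $cD^2\le(\|\xi\|+\omega\|e\|)D$, which is (3.3).

Let $e=0$. Then $F_\omega\ge0=F_\omega(u^*)$, so $u^*$ is critical, and (3.3) excludes every other critical point. For $0<s<1$, weak convexity gives $f(u^*+sh)\le sf(u)+\frac12s(1-s)\|h\|^2$. Therefore, by (3.4),

$$F_\omega(u)-F_\omega(u^*+sh)\ge(1-s)\Big(f(u)-\frac s2\|h\|^2+\frac{\omega(1+s)}2\|Ph\|^2\Big)\ge s(1-s)cD^2.$$

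Applying this at every point of the segment proves the last assertion. □

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold and $\omega>1/(2\mu)$. There are $q\in(0,1)$ and $C>0$, depending only on $l,\|P\|,\mu,L,\omega$ and the constants in Assumption 3.2, such that every run of (3.1) satisfies*

$$\|u^k-u^*\|^2\le C_0q^k+C\|e\|^2,\qquad k\ge0,$$

*where $C_0$ depends on the run. If $e=0$, then $(u^k,v^k,w^k)$ converges R-linearly to $(u^*,0,0)$.*

**Proof.** The proof has three steps.

(i) *Elimination of the multiplier.* For $k\ge1$, denote

$$z^k=Pu^k-v^k-r,\qquad d^k=\nabla\varphi(v^k)-\nabla\varphi(v^{k-1})-\rho\triangle v^{k-1},\qquad y^k=\omega v^k+d^k.$$

The optimality condition for $v^k$ reads $w^{k-\frac12}=\beta z^k-y^k$. Hence

$$w^k=(1-\eta)\beta z^k-y^k.\tag{3.5}$$

Substituting both identities into the first multiplier update, one has

$$z^k=(1-\tau-\eta)z^{k-1}-\tau P\triangle u^k+\beta^{-1}\triangle y^k,\qquad k\ge2.\tag{3.6}$$

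By (3.5), $\beta z^{k-1}-w^{k-1}=\omega(Pu^k-r)-b^k$ for $k\ge2$, where

$$b^k=\omega P\triangle u^k-(\eta\beta-\omega)z^{k-1}-d^{k-1}.$$

The optimality conditions for the $u_i^k$ therefore give $\xi^k\in\partial F_\omega(u^k)$ with blocks

$$\xi_i^k=P_i^{\mathrm T}b^k-\beta P_i^{\mathrm T}\sum_{j\le i}P_j\triangle u_j^k-\big(\nabla\phi_i(u_i^k)-\nabla\phi_i(\bar u_i^{k-1})\big).\tag{3.7}$$

Let $F_k=F_\omega(u^k)$. Since $F_\omega$ is $1$-weakly convex, $F_k-F_{k-1}\le\langle\xi^k,\triangle u^k\rangle+\frac12\|\triangle u^k\|^2$. Moreover, $\sum_i\sum_{j\le i}\langle x_i,x_j\rangle=\frac12\|\sum_ix_i\|^2+\frac12\sum_i\|x_i\|^2\ge0$ for any vectors $x_i$. Thus, for $k\ge2$,

$$F_k-F_{k-1}\le\langle b^k,P\triangle u^k\rangle+\tfrac12\|\triangle u^k\|^2-\sum_i\big(\ell_i\|\triangle u_i^k\|^2-\sigma_iL_{\phi_i}\|\triangle u_i^{k-1}\|\|\triangle u_i^k\|\big).\tag{3.8}$$

(ii) *Weighted estimates.* For $q\in(0,1)$ and $T\ge2$, put $\theta=q^{-1/2}$ and $|x|^2=\sum_{k=2}^Tq^{-k}\|x^k\|^2$. Below, $O(1)$ denotes quantities that may depend on the run and on $q$, but are bounded uniformly in $T$. The delayed sequence $(x^{k-1})_k$ has weighted norm at most $\theta|x|+O(1)$. Using $\triangle v^k=P\triangle u^k-\triangle z^k$ and (3.6), one has

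$$\begin{aligned}|d|&\le(L_\varphi+\theta|\rho|)|\triangle v|+O(1),\\ |\triangle y|&\le\omega|\triangle v|+(1+\theta)|d|+O(1),\\ |\triangle v|&\le|P\triangle u|+(1+\theta)|z|+O(1),\\ |z|&\le\gamma\theta|z|+|\tau|\,|P\triangle u|+\beta^{-1}|\triangle y|+O(1).\end{aligned}$$

Let $\hat c=\omega+(1+\theta)(L_\varphi+\theta|\rho|)$, which tends to $c_0$ as $\theta\to1$. For $\theta$ near 1, Assumption 3.2 (ii) allows these inequalities to be solved:

$$|z|\le\frac{|\tau|\beta+\hat c}{(1-\gamma\theta)\beta-(1+\theta)\hat c}\,|P\triangle u|+O(1).\tag{3.9}$$

It follows that $|b|\le K_\theta|P\triangle u|+O(1)$, where

$$\lim_{\theta\to1}K_\theta=\omega+(|\eta|\beta+\omega)K'+(L_\varphi+|\rho|)(1+2K')\le K.$$

By (3.7), there is also $C_1$, independent of the run and of $\theta$ near 1, such that

$$|\xi|^2\le C_1|\triangle u|^2+O(1).\tag{3.10}$$

(iii) *Contraction.* Multiply (3.8) by $q^{-k}$ and sum over $2\le k\le T$. By the Cauchy-Schwarz inequality, the right-hand side is at most

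$$\Big(K_\theta\|P\|^2+\tfrac12-\min_i(\ell_i-\theta\sigma_iL_{\phi_i})\Big)|\triangle u|^2+O(1)|\triangle u|.$$

By Assumption 3.2 (iii), the coefficient is at most $-\frac13$ for $\theta$ near 1. Summation by parts then gives

$$q^{-T}F_T+\tfrac14|\triangle u|^2\le(q^{-1}-1)\sum_{k=2}^{T-1}q^{-k}F_k+O(1).\tag{3.11}$$

Since $F_\omega(u)\le f(u)+\omega\|P(u-u^*)\|^2+\omega\|e\|^2$, (3.3) yields $F_k\le C_2(\|\xi^k\|^2+\|e\|^2)$ with $C_2=C_2(\mu,L,\omega)$. Fix $q$ so near 1 that, in addition, $(q^{-1}-1)C_1C_2\le\frac18$. Combining (3.10), (3.11), $F_T\ge0$ and $(q^{-1}-1)\sum_{k=2}^{T-1}q^{-k}\le q^{-T}$, one has

$$|\triangle u|^2\le8C_2q^{-T}\|e\|^2+O(1).$$

Hence $\|\xi^T\|^2\le q^T|\xi|^2\le8C_1C_2\|e\|^2+O(q^T)$, and (3.3) gives the asserted bound.

If $e=0$, then (3.9) gives $\|z^T\|^2=O(q^T)$. The same bound follows for $v^T=P(u^T-u^*)-z^T$, and then for $w^T$ by (3.5). □

### 3.3. Impossibility when $\kappa>2$

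For $h\ne0$, denote

$$\chi(h)=\sup_{a\ne a'\in\Sigma}\frac{\langle h,a-a'\rangle^2}{\|h\|^2\|a-a'\|^2},\qquad P_h=I-\frac{hh^{\mathrm T}}{\|h\|^2}.$$

The function $\chi$ is continuous, and $\kappa(P_h,\Sigma)\le1/(1-\chi(h))$ when $\chi(h)<1$.

The idea of the next lemma is that a penalty without traps cannot decrease along certain rays. If these rays can be joined into closed loops, the penalty must be locally constant.

**Lemma 3.2.** *Let $\kappa_0>1$, and suppose that some point $\bar x$ lies in the interior of the convex hull of*

$$\mathcal D=\{a\in\Sigma:\ a\ne\bar x,\ \chi(\bar x-a)<1-1/\kappa_0\}.$$

*Then for every lower semicontinuous $f:\mathbb R^p\to\mathbb R$ that is bounded below, there are $u^*\in\Sigma$ and $P$ with $\kappa(P,\Sigma)<\kappa_0$ for which a trap exists.*

**Proof.** Choose $a_1,\dots,a_N\in\mathcal D$ whose convex hull contains $\bar x$ in its interior. Choose an open ball $\mathcal U$ about $\bar x$, inside this hull, such that $x\ne a_j$ and $\chi(x-a_j)<1-1/\kappa_0$ for all $x\in\mathcal U$ and all $j$. There are two cases.

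(i) For some $x\in\mathcal U$, some $j$ and $h=x-a_j$, there are $0<t_1<t_2$ with $f(a_j+t_2h)<f(a_j+t_1h)$. Take $u^*=a_j$, $P=P_h$ and $u^\circ=a_j+t_2h$. By lower semicontinuity, $f>f(u^\circ)$ on a ball of some radius $\varrho>0$ about $a_j+t_1h$.

Let $\mathcal H$ be the hyperplane through $a_j+t_1h$ orthogonal to $h$. At points of $\mathcal H$ outside that ball, $F_\omega\ge\inf f+\omega\varrho^2/2$. So $F_\omega>f(u^\circ)=F_\omega(u^\circ)$ on all of $\mathcal H$ when $\omega$ is large. A descent path from $u^\circ$ cannot cross $\mathcal H$, and hence stays at distance at least $t_1\|h\|$ from $u^*$. Thus $u^\circ$ is a trap.

(ii) Otherwise, $f$ does not increase when a point of $\mathcal U$ is moved part of the way towards any $a_j$. Fix a small $s\in(0,1)$. For $x,y$ sufficiently near $\bar x$, the point $y+(x-y)/s$ lies in $\mathcal U$, so it is a convex combination $\sum_j\lambda_ja_j$. Define

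$$y_j=\frac{(1-s)y+s\sum_{i\le j}\lambda_ia_i}{1-s+s\sum_{i\le j}\lambda_i},\qquad j=0,\dots,N.$$

Then $y_0=y$, $y_N=x$ and $y_j\in[y_{j-1},a_j)$. Also $\|y_j-y\|\le s\max_i\|a_i-y\|$, so all $y_j$ lie in $\mathcal U$ if $s$ was chosen small enough. Therefore $f(x)\le f(y)$. By symmetry, $f$ is constant near $\bar x$.

Take $u^*=a_1$ and $P=P_{\bar x-a_1}$. Then $\bar x$ is a local minimizer of $F_\omega$ for every $\omega$, so no strictly decreasing path starts there. Thus $\bar x$ is a trap. □

**Theorem 3.3.** *For every $\kappa_0>2$ there is a finite union of lines $\Sigma$, spanning some $\mathbb R^p$, with the following property. For every lower semicontinuous $f:\mathbb R^p\to\mathbb R$ that is bounded below, there are $u^*\in\Sigma$ and $P$ with $\kappa(P,\Sigma)<\kappa_0$ for which a trap exists.*

**Proof.** Let $p\ge2$, let $\Sigma$ be the union of the lines spanned by $a_j=\mathbf 1+\mathbf 1_{\{j\}}$, $j=1,\dots,p$, and let $\bar x=\frac1p\sum_ja_j$. The vector $h=\bar x-a_j=\frac1p\mathbf 1-\mathbf 1_{\{j\}}$ satisfies $\|h\|^2=1-1/p$.

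Every difference of points of $\Sigma$ lies in a plane with orthogonal basis $a_i-a_m$, $a_i+a_m$, where $i\ne m$. The squared norms of these two vectors are $2$ and at least $4p$. Their inner products with $h$ have modulus at most 1. Hence

$$\chi(h)\le\frac{1/2+1/(4p)}{1-1/p}<1-\frac1{\kappa_0}$$

for large $p$. By continuity, $(1+t_j)a_j\in\mathcal D$ for all small $|t_j|$. Since the $a_j$ form a basis, the averages $\frac1p\sum_j(1+t_j)a_j$ fill a neighborhood of $\bar x$. Lemma 3.2 applies. □

For the same $\Sigma$, the penalty $f_\Sigma$ belongs to the class in Theorem 3.3, and by Theorem 3.1 it has no trap when $\kappa<2$. So the threshold over this class of penalties is exactly 2.

One might still hope to pass the threshold by inertia, by tuning $\omega$, or by another nonmonotone strategy. To exclude this, consider algorithms that know $P$ and $r$ and access $\Sigma$ by *queries* of two kinds:

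(a) a nearest point of $\Sigma$ to a chosen point;

(b) the minimizer of $f_\Sigma+\vartheta$, for a chosen differentiable $\vartheta$ that is strongly convex with modulus greater than 1.

For $l=1$, the $u$-subproblem of (3.1) under Assumption 3.2 is of kind (b).

**Theorem 3.4.** *Let $0<\varepsilon\le1$, $n\ge2$, and let $P:\mathbb R^{2n}\times\mathbb R^n\to\mathbb R^{2n}$ be the coordinate projection. There are a random compact set $\Sigma$, a point $u^*\in\Sigma$ and a rule for choosing nearest points such that*

$$Pu^*=0,\qquad\|u^*\|=1+\varepsilon,\qquad\kappa(P,\Sigma)\le1+(1+2\varepsilon)^2,$$

*and every algorithm, possibly randomized, that makes at most $T$ queries returns a point within distance 1 of $u^*$ with probability at most $(T+1)e^{-n\varepsilon^2/8}$.*

**Proof.** For $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$, let $\psi(x)=|x'|-|x''|$, with entrywise absolute values. This map is even and $\sqrt2$-Lipschitz, and $\|\psi(x)\|\le\|x\|$. With $\zeta$ uniform on the unit sphere of $\mathbb R^n$, set

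$$S=\{(x,\varepsilon\psi(x)):\|x\|=1\},\qquad u^*=(0,(1+\varepsilon)\zeta),\qquad\Sigma=S\cup\{u^*\}.$$

The ratio $\|a-a'\|^2/\|P(a-a')\|^2$ is at least 1. It is at most $1+2\varepsilon^2$ for distinct $a,a'\in S$, and at most $1+(1+2\varepsilon)^2$ for $a\in S$, $a'=u^*$. This proves the bound on $\kappa$.

Call $y=(y',y'')\in\mathbb R^{2n}\times\mathbb R^n$ *blind* if $(1+\varepsilon)\langle y'',\zeta\rangle\le\varepsilon\|y''\|$. By Lemma 2.2, a fixed $y$ fails to be blind with probability at most $e^{-n\varepsilon^2/8}$.

Let $y$ be blind, and write $y''=\|y''\|g$ with $\|g\|=1$. Let $x=\pm(g_+,g_-)$ be formed from the positive and negative parts of $g$, with the sign chosen so that $\langle y',x\rangle\ge0$. Then $a=(x,\varepsilon g)\in S$, and

$$\|y-a\|^2\le\|y\|^2+1+\varepsilon^2-2\varepsilon\|y''\|<\|y\|^2+(1+\varepsilon)^2-2\varepsilon\|y''\|\le\|y-u^*\|^2.\tag{3.12}$$

So $y$ has the same nearest points in $\Sigma$ as in $S$. Fix a selection of nearest points for $S$, and use it for $\Sigma$ at all blind points. The last inequality in (3.12) also gives $\|y-u^*\|^2\ge1+2\varepsilon$.

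For a query of kind (b), let $\hat u$ minimize $f_S+\vartheta$, and associate with the query the point $y=\hat u-\nabla\vartheta(\hat u)\in\partial\Phi_S(\hat u)$. If $y$ is blind, then $\Phi_\Sigma^*(y)=\Phi_S^*(y)$ by (2.2). Since $\Phi_\Sigma\le\Phi_S$, one has $\Phi_\Sigma(\hat u)+\Phi_\Sigma^*(y)\le\langle\hat u,y\rangle$, that is, $y\in\partial\Phi_\Sigma(\hat u)$. Thus $\hat u$ is also the unique minimizer of $f_\Sigma+\vartheta$.

Now fix the internal randomness of the algorithm and run it on $S$. The points associated with its queries, and its output, do not depend on $\zeta$. They are all blind with probability at least $1-(T+1)e^{-n\varepsilon^2/8}$. In that event the run on $\Sigma$ is identical, and its output is at distance greater than 1 from $u^*$. □

## 4. Applications

In this section, the results are applied to sparse and low-rank blocks.

### 4.1. Effects of the number of blocks

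Let $\Sigma_i$ be the set of $s$-sparse vectors. By (2.2), $2\Phi_{\Sigma_i}^*(y)$ is the sum of the $s$ largest squared entries of $y$. Hence

$$f_{\Sigma_i}(x)=\tfrac12\big(\|x\|_{(s)}^2-\|x\|^2\big),$$

where $\|\cdot\|_{(s)}$ is the $s$-support norm [1]. For matrices of rank at most $s$, the same formula is applied to the singular values. The proximal steps of Remark 3.1 then reduce to sorting and a singular value decomposition [18].

Theorems 3.1 and 3.2 cover any number of such blocks when $\kappa<2$. The known guarantees for plain and weighted $\ell_1$ norms deteriorate with the number of blocks [3, 22]. The next theorem shows that this happens for every convex penalty.

**Theorem 4.1.** *Let $l\ge2$, $s\ge1$ and $d\ge3$ be integers, and let each $\Sigma_i$ be the set of $s$-sparse vectors in $\mathbb R^{ds}$. For every convex $f:\mathbb R^{lds}\to\mathbb R$ there are $u^*\in\Sigma$ and $P$ with*

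$$\kappa(P,\Sigma)\le\frac{d(d+l-1)}{(d-2)(l-1)}$$

*such that $u^*$ is not the unique minimizer of $f$ on $\{Pu=Pu^*\}$. The bound is less than 2 for $d=8$ and $l\ge18$. It equals $1+O(l^{-1/2})$ for $d=\lceil\sqrt l\rceil+2$.*

**Proof.** Let $X\subset\Sigma$ be the finite set of points in which one block is zero and every other block is the indicator vector of an $s$-element set. Let $u^*$ maximize $f$ on $X$. After relabeling, its last block is zero.

For $i<l$ and $|T|=s$, replace the $i$th block of $u^*$ by 0 and the last block by $\mathbf 1_T$. All these points lie in $X$, so their average $u^\circ$ satisfies $f(u^\circ)\le f(u^*)$. The vector $h=u^\circ-u^*$ has blocks $-u_i^*/(l-1)$ for $i<l$ and last block $\mathbf 1/d$. Differences of points of $\Sigma$ are exactly the vectors with $2s$-sparse blocks, so

$$\chi(h)=\frac{1/(l-1)+2/d^2}{1/(l-1)+1/d}.$$

Taking $P=P_h$ completes the proof. □

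### 4.2. Comparison with SCAD and other penalties for one block

For one $s$-sparse or rank-$s$ block, Cai and Zhang [5] proved that $\ell_1$ or nuclear norm minimization is exact when the restricted isometry constant of order $2s$ is below $1/\sqrt2$. This condition means $\kappa<3+2\sqrt2$. The vectors that show sharpness for these norms [5, 10] can be inserted into Lemma 3.2.

**Theorem 4.2.** *Let $\kappa_0>3+2\sqrt2$, let $s$ be sufficiently large, and put $n=\lceil(2+\sqrt2)s\rceil$. Let $\Sigma$ be the set of $s$-sparse vectors in $\mathbb R^n$, or the set of $n\times n$ matrices of rank at most $s$. Then every real-valued, lower semicontinuous, bounded below penalty has a trap for some $u^*\in\Sigma$ and some $P$ with $\kappa(P,\Sigma)<\kappa_0$.*

**Proof.** In the vector case, take $\bar x=\mathbf 1$ and $a_T=\frac ns\mathbf 1_T$ for $|T|=s$. With $t=n/s-1$, the vector $h=\bar x-a_T$ has $s$ entries equal to $-t$ and $ts$ entries equal to 1. Therefore

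$$\chi(h)=\frac{t^2+1}{t^2+t},\qquad\frac1{1-\chi(h)}=\frac{t^2+t}{t-1}\longrightarrow3+2\sqrt2\quad(s\to\infty).$$

So $a_T\in\mathcal D$ for large $s$. Every $x$ is the average over $T$ of the points $\frac ns\operatorname{Diag}(\mathbf 1_T)x\in\Sigma$. For $x$ near $\bar x$, these points lie in $\mathcal D$ by continuity. Lemma 3.2 applies.

In the matrix case, take $\bar x=I$ and $a_T=\frac ns\operatorname{Diag}(\mathbf 1_T)$. The value of $\chi$ is the same by the Eckart-Young theorem, and the same averaging identity holds for matrices $x$. □

### 4.3. Robust PCA

Let $M=U_1^*+U_2^*+N\in\mathbb R^{m\times n}$ and $\alpha,\nu>0$. Let $\Pi$ and $\Gamma^*$ be the orthogonal projectors onto the column space and the row space of $U_1^*$. The following conditions are imposed.

(R1) $\Pi_{ii}\le\nu/m$ and $\Gamma^*_{jj}\le\nu/n$ for all $i,j$.

(R2) $U_2^*$ has at most $\alpha m$ nonzero entries in each column and at most $\alpha n$ in each row.

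Thus $\nu$ is the usual incoherence parameter multiplied by the rank. No efficient projection onto the incoherent low-rank matrices is assumed. Instead, the variance penalties are replaced by tractable substitutes modeled on the box norms of [18].

Let $\mathcal G$ be the set of symmetric $n\times n$ matrices with $0\preceq\Gamma\preceq I$ and $\Gamma_{jj}\le\nu/n$. Let $\mathcal B$ be the set of $\Theta\in[0,1]^{m\times n}$ with column sums at most $\alpha m$ and row sums at most $\alpha n$. With $\circ$ and $\sqrt\Theta$ understood entrywise, define

$$\begin{aligned}f_1(U)&=\tfrac12\min\{\|B\|^2:\ U=B\Gamma^{1/2},\ \Gamma\in\mathcal G\}-\tfrac12\|U\|^2,\\ f_2(U)&=\tfrac12\min\{\|D\|^2:\ U=\sqrt\Theta\circ D,\ \Theta\in\mathcal B\}-\tfrac12\|U\|^2.\end{aligned}$$

Their proximal subproblems are a semidefinite program and a second-order cone program of polynomial size. The model is

$$\min\ f_1(U_1)+f_2(U_2)+\frac\omega2\|V-M\|^2\quad\text{s.t.}\quad U_1+U_2-V=0.\tag{4.1}$$

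It is (1.1) with $P_1=P_2=I$, $r=M$, $v=V-M$ and $e=N$. It differs from the robust PCA model of [26] only in the two penalties.

**Theorem 4.3.** *Let (R1) and (R2) hold with $\alpha\nu<1/16$, and let $\omega\ge1$. If $N=0$, then $(U_1^*,U_2^*,M)$, with zero multiplier, is the only critical point of (4.1). For any $N$, under Assumption 3.2, every run of the SCIB-ADMM satisfies*

$$\|U_1^k-U_1^*\|^2+\|U_2^k-U_2^*\|^2\le C_0q^k+C\|N\|^2.$$

*Here $C_0$ depends on the run, while $q<1$ and $C$ depend only on $\alpha\nu$, $\omega$ and the constants in Assumption 3.2.*

**Proof.** It suffices to verify Assumption 3.1 with some $\mu>\frac12$.

For fixed $\Gamma$, the least value of $\frac12\|B\|^2$ subject to $U=B\Gamma^{1/2}$ equals $\sup_Y\{\langle Y,U\rangle-\frac12\operatorname{tr}(Y\Gamma Y^{\mathrm T})\}$. This is jointly convex and lower semicontinuous in $(U,\Gamma)$. The set $\mathcal G$ is compact and convex and contains a positive multiple of $I$. Hence the minimum defining $f_1$ is attained, and $f_1$ is real-valued and $1$-weakly convex. The same argument applies to $f_2$. For minimizers $(B,\Gamma)$ at $U_1$ and $(D,\Theta)$ at $U_2$,

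$$2f_1(U_1)=\|B(I-\Gamma)^{1/2}\|^2,\qquad2f_2(U_2)=\|\sqrt{1-\Theta}\circ D\|^2.\tag{4.2}$$

So both penalties are nonnegative. Let $\Theta^*$ be the indicator matrix of the support of $U_2^*$. Since $\Gamma^*\in\mathcal G$ and $\Theta^*\in\mathcal B$, one has $f_1(U_1^*)=f_2(U_2^*)=0$.

Denote $H_i=U_i-U_i^*$ and $A_i=\|H_i\|^2+2f_i(U_i)$. With $B'=(I-\Pi)B$, one has $(I-\Pi)H_1=B'\Gamma^{1/2}$, and (4.2) gives

$$H_1=\Pi H_1+B'\Gamma^{1/2},\qquad\|\Pi H_1\|^2+\|B'\|^2\le A_1.$$

By the Cauchy-Schwarz inequality, $(\Pi H_1)_{ij}^2$ is at most $\nu/m$ times the squared norm of the $j$th column of $\Pi H_1$. Likewise, $(B'\Gamma^{1/2})_{ij}^2$ is at most $\nu/n$ times the squared norm of the $i$th row of $B'$. Put $\delta=\sqrt{\alpha\nu}$. Then for every $\Theta'\in\mathcal B$,

$$\|\sqrt{\Theta'}\circ H_1\|\le\delta\big(\|\Pi H_1\|+\|B'\|\big)\le\delta\sqrt{2A_1}.\tag{4.3}$$

Similarly, with $D'=(1-\Theta^*)\circ D$,

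$$H_2=\Theta^*\circ H_2+\sqrt\Theta\circ D',\qquad\|\Theta^*\circ H_2\|^2+\|D'\|^2\le A_2.$$

Applying (4.3) to $\Theta^*$ and to $\Theta$, one has

$$|\langle H_1,H_2\rangle|\le\delta\sqrt{2A_1}\sqrt{2A_2}\le\delta(A_1+A_2).$$

Consequently,

$$\|H_1+H_2\|^2\ge(1-2\delta)\big(\|H_1\|^2+\|H_2\|^2\big)-4\delta\big(f_1(U_1)+f_2(U_2)\big).$$

This is (3.2) with $\mu=1-2\delta>\frac12$ and $L=1$. Since $\|P\|^2=2$, Theorems 3.1 and 3.2 give the result. □

**Remark 4.1.** The order $\alpha\nu\lesssim1$ is the one known for convex relaxation [14] and for alternating projections [19]; see also [20]. The new conclusion is that a nonconvex model has no other critical point at all, not even a saddle point, whatever the singular values of $U_1^*$ and the sizes of the outliers.

## 5. Conclusion

For recovery over arbitrary closed sets, $\kappa=2$ is the threshold for a multi-block nonconvex model to lead reliably to the true signal. Below it, with exact data and $\omega>1/(2\mu)$, the variance penalties leave a single critical point, and the SCIB-ADMM with the stated parameters reaches it linearly from every start. Above it, neither another penalty of the class considered nor another algorithm using the same queries gives a general guarantee. For many sparse blocks, the nonconvex guarantee is strictly stronger than that of any convex penalty.

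The negative results are worst-case statements, so they do not exclude good behavior of the SCAD or Schatten-$1/2$ penalties on random instances. The cost of one iteration depends on the sets $\Sigma_i$. The boundary case $\kappa=2$ and the exact threshold for products of two or more sparse blocks are not settled here.

## References

[1] A. Argyriou, R. Foygel and N. Srebro, *Sparse prediction with the $k$-support norm*, Advances in Neural Information Processing Systems, 2012, 25.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, 1–58.

[3] A. Bastounis and A. C. Hansen, *On the absence of uniform recovery in many real-world applications of compressed sensing and the restricted isometry property and nullspace property in levels*, SIAM Journal on Imaging Sciences, 2017, 10(1), 335–371.

[4] T. Blumensath, *Sampling and reconstructing signals from a union of linear subspaces*, IEEE Transactions on Information Theory, 2011, 57(7), 4660–4671.

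[5] T. T. Cai and A. Zhang, *Sparse representation of a polytope and recovery of sparse signals and low-rank matrices*, IEEE Transactions on Information Theory, 2014, 60(1), 122–132.

[6] Z. Cai, L. Lai and T. Li, *Global convergence of the subgradient method for robust signal recovery*, arXiv:2601.10062, 2026.

[7] M. Carlsson, *On convex envelopes and regularization of non-convex functionals without moving global minima*, Journal of Optimization Theory and Applications, 2019, 183, 66–84.

[8] M. Carlsson, D. Gerosa and C. Olsson, *An unbiased approach to compressed sensing*, Inverse Problems, 2020, 36(11), 115014.

[9] M. Carlsson, D. Gerosa and C. Olsson, *An unbiased approach to low rank recovery*, SIAM Journal on Optimization, 2022, 32(4), 2969–2996.

[10] M. E. Davies and R. Gribonval, *Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$*, IEEE Transactions on Information Theory, 2009, 55(5), 2203–2214.

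[11] R. Garg and R. Khandekar, *Gradient descent with sparsification: An iterative algorithm for sparse recovery with restricted isometry property*, International Conference on Machine Learning, 2009, 337–344.

[12] R. Ge, C. Jin and Y. Zheng, *No spurious local minima in nonconvex low rank problems: A unified geometric analysis*, International Conference on Machine Learning, 2017, 1233–1242.

[13] P. Gong, L. Lai and J. Ma, *Certifying optimality in nonconvex robust PCA*, arXiv:2601.21333, 2026.

[14] D. Hsu, S. M. Kakade and T. Zhang, *Robust matrix decomposition with sparse corruptions*, IEEE Transactions on Information Theory, 2011, 57(11), 7221–7234.

[15] G. Li and T. K. Pong, *Global convergence of splitting methods for nonconvex composite optimization*, SIAM Journal on Optimization, 2015, 25(4), 2434–2460.

[16] H. Lin, J. Yang, S. Chen and S. Ma, *Fixed-parameter ADMM for nonconvex nonsmooth optimization*, arXiv:2612.33172, 2026.

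[17] P.-L. Loh and M. J. Wainwright, *Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima*, Journal of Machine Learning Research, 2015, 16, 559–616.

[18] A. M. McDonald, M. Pontil and D. Stamos, *New perspectives on $k$-support and cluster norms*, Journal of Machine Learning Research, 2016, 17(155), 1–38.

[19] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain, *Non-convex robust PCA*, Advances in Neural Information Processing Systems, 2014, 27.

[20] Z.-K. Lyu, X. Liu, Q.-Y. Shu, L. Wang and W. Zhang, *Robust principal component analysis via $\ell_0$ alternating minimization*, arXiv:2610.41492, 2026.

[21] R. T. Rockafellar and R. J. B. Wets, *Variational Analysis*, Springer, Berlin, 2009.

[22] Y. Traonmilin and R. Gribonval, *Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all*, Applied and Computational Harmonic Analysis, 2018, 45(1), 170–205.

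[23] Y. Traonmilin, R. Gribonval and S. Vaiter, *A theory of optimal convex regularization for low-dimensional recovery*, Information and Inference, 2024, 13(2).

[24] F. H. Wang, W. F. Cao and Z. B. Xu, *Convergence of multi-block Bregman ADMM for nonconvex composite problems*, Science China Information Sciences, 2018, 61(12), 1–12.

[25] Y. Wang, W. Yin and J. Zeng, *Global convergence of ADMM in nonconvex nonsmooth optimization*, Journal of Scientific Computing, 2019, 78, 29–63.

[26] L. Xia, Y. Zhang and H. Li, *A sequential complete inertial Bregman ADMM for multi-block nonconvex problems*, Journal of Applied Analysis and Computation, 2026, 16(5), 2366–2391.

[27] R. Y. Zhang, S. Sojoudi and J. Lavaei, *Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery*, Journal of Machine Learning Research, 2019, 20(114), 1–34.
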